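# The Price of Fair Selection in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner saves labels by choosing whom to ask. Work on metric-fair active learning requires the returned classifier to be fair and leaves this choice unconstrained. We determine what it costs to make the choice itself fair. Say that a learner has disparity $\kappa$ if no group receives more than $\kappa$ times its share of the label requests in expectation. Over all hypothesis classes and distributions, the largest factor by which such a learner can improve on passive learning at error $\epsilon$ is $\Theta(\kappa\log\frac{e}{\kappa\epsilon})$ when labels are noise-free. Under adversarial noise of any rate, the factor is $O(\kappa\log^2\frac1\epsilon)$, up to constants in the accuracy and the noise rate. In particular, selection that is fair with respect to a bounded metric saves only logarithmic factors. For Gaussian halfspaces in $\mathbb R^d$ and the metric $L\|x-x'\|_2$, we find the optimal label complexity, $\Theta(d\log\frac1\epsilon+\frac d{L\epsilon})$, and attain it in polynomial time.

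## 1. Introduction

When instances are people, a label may be the result of a biopsy, an audit or an interview, and the person selected bears part of its cost. Passive learning spreads this cost evenly. Active learning can lower the total exponentially, but its standard algorithms concentrate their requests on a few borderline cases. Chouldechova & Roth (2020) list the distribution of such exploration costs among the basic questions of algorithmic fairness.

Shen, Cui & Wang (2022) begin from the concern that instance selection may cause unfairness, and ask whether fairness and label efficiency are compatible. They answer affirmatively for the *output*, using a margin-based algorithm with a metric-fairness constraint on the returned halfspace. Its selection remains very uneven, since the last phase requests labels only from an $O(\epsilon)$ fraction of the population.

This paper asks whether any algorithm, on any learning problem, can avoid such concentration. We allow adaptive and correlated requests, unlimited unlabeled data and unlimited computation, and we ask for fairness only on average over the whole run. The answer is still no. Up to logarithmic factors, a learner that saves a factor $S$ in labels must give some group $S$ times its share of the requests.

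### 1.1. Formal setup

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$, and let $D_X$ be a distribution on $\mathcal X$. For a joint distribution $D$, write $\mathrm{err}(h)=\Pr_D(h(x)\ne y)$ and $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}(h)$. We call $D$ *$\eta$-admissible* if its marginal is $D_X$ and some $h\in\mathcal H$ has error at most $\eta$. This is the adversarial noise model. It is noise-free for $\eta=0$ and fully agnostic for $\eta\ge1$.

An active learner draws examples from $D$ with hidden labels, may request the label of any example it has drawn, and halts almost surely. A passive learner receives i.i.d. labeled examples. Both may depend on $D_X$ and may output any classifier, so the comparison isolates the value of selection.

**Definition 1** (Burden). The burden $B_D(G)$ of a group $G\subseteq\mathcal X$ is the expected number of label requests made on instances in $G$ under $D$. Its density with respect to $D_X$ is denoted by $q_D$.

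If the learner draws $n$ instances, $q_D(x)/n$ is the chance that a person with features $x$, placed at a random position among them, is selected.

**Definition 2** (Metric-fair selection). A learner has $\zeta$-fair selection if $q_D(x)\le e^{\zeta(x,x')}q_D(x')$ for every admissible $D$ and all $x,x'$.

This is the multiplicative Lipschitz condition of Dwork et al. (2012), applied to the event of being selected. An additive condition would be vacuous, because a learner can shrink all selection probabilities by ignoring most arrivals. Our general theorems need only the following requirement.

**Definition 3** (Bounded disparity). Let $0<\epsilon\le\frac14$, $m\ge1$ and $1\le\kappa\le1/\epsilon$. An *$(m,\kappa)$-learner for noise rate $\eta$* is an active learner such that, for every $\eta$-admissible $D$:

1. its output has error at most $\mathrm{opt}+\epsilon$ with probability at least $0.9$;
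2. $B_D(\mathcal X)\le m$;
3. $B_D(G)\le\kappa m\cdot\max\{D_X(G),\epsilon\}$ for every group $G$.

At $\kappa=1/\epsilon$ the third condition is vacuous. If $\zeta$ takes values in $[0,1]$, as in Shen et al. (2022), integrating Definition 2 over $x'$ shows that $\zeta$-fair selection gives $\kappa=e$.

### 1.2. Main results

Our first result makes no assumption on $\mathcal H$ or $D_X$.

**Theorem 4.** *Suppose an $(m,\kappa)$-learner exists for noise rate $0$. For every $\gamma\in(0,1]$, some passive learner attains error $(1+\gamma)\epsilon$ with probability at least $3/4$ from $O\big(\gamma^{-2}\kappa m\log\frac e{\kappa\epsilon}\big)$ examples.*

This is sharp for every $\kappa$, including the logarithm. Perfectly even selection can therefore save a factor of order $\log\frac1\epsilon$, and no more.

**Theorem 5.** *For every $\epsilon\le\frac1{50}$ and $\kappa\in[1,1/\epsilon]$, there are arbitrarily large $m$ and pairs $(\mathcal H,D_X)$ that have an $(m,\kappa)$-learner for noise rate $0$, while passive learning to error $2\epsilon$ with probability $1/2$ needs $\Omega\big(\kappa m\log\frac e{\kappa\epsilon}\big)$ examples. For $\kappa=1$, the learner's $q_D$ is constant.*

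The limitation persists at every noise rate.

**Theorem 6.** *Let $\eta\in[0,1]$, and suppose an $(m,\kappa)$-learner exists for noise rate $300\eta$. Then some passive learner attains error $\mathrm{opt}+14\epsilon$ on every $\eta$-admissible distribution, with probability at least $0.9$, from $O\big(\kappa m\log^2\frac e\epsilon\big)$ examples.*

For halfspaces we determine the trade-off up to constants, including for an unbounded metric.

**Theorem 7.** *Let $\mathcal H$ be the homogeneous halfspaces, $D_X=N(0,I_d)$ and $\eta=0$. Assume $\epsilon\le1/K$ and $d\ge K\log\frac1\epsilon$ for a large absolute constant $K$.*

*(a) The least $m$ for which an $(m,\kappa)$-learner exists is $\Theta\big(d\log\frac1\epsilon+\frac d{\kappa\epsilon}\big)$.*

*(b) Let $\zeta(x,x')=L\|x-x'\|_2$ with $L\ge1$. Among learners with $\zeta$-fair selection that draw at most $e^d$ instances in expectation, the least expected number of labels for error $\epsilon$ with probability $0.9$ is $\Theta\big(d\log\frac1\epsilon+\frac d{L\epsilon}\big)$.*

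*Both upper bounds hold in expected polynomial time for every isotropic log-concave $D_X$.*

By (a), fair selection under a metric bounded by $1$ requires $\Omega(d/\epsilon)$ labels, which is the passive rate.

*Table 1.* Comparison with the closest results.

| Work | Constrained object | Scope | Conclusion |
|---|---|---|---|
| Shen et al. (2022) | output | log-concave halfspaces | labels polylogarithmic in $1/\epsilon$ |
| Kulkarni et al. (1993) with Benedek & Itai (1991) | none | all problems, no noise | savings $O(1/\epsilon)$ |
| Theorems 4 and 5 | selection | all problems, no noise | largest savings $\Theta(\kappa\log\frac e{\kappa\epsilon})$ |
| Theorem 6 | selection | all problems, any noise rate | savings $O(\kappa\log^2\frac1\epsilon)$ |
| Theorem 7 | selection | Gaussian halfspaces | $\Theta(d\log\frac1\epsilon+\frac d{L\epsilon})$ labels |

### 1.3. Overview of our techniques

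**1) A fair learner is rarely surprised.** One cannot answer a fair learner's requests from a passive sample, because the requests may be arbitrarily correlated. However, if $h_0$ is within distance $r\ge\epsilon$ of the target, at most $\kappa mr$ answers differ from $h_0$ in expectation. The transcript therefore has a short description. This bounds the number of well-separated hypotheses near $h_0$, and it lets a passive learner list all plausible runs.

**2) Under noise, trimming pays for estimation.** The previous bound suffices for error $O(\mathrm{opt}+\epsilon)$. To reach $\mathrm{opt}+O(\epsilon)$, we prove a stronger packing bound for hypotheses that differ from $h_0$ mostly inside one region of mass $O(\eta)$. We then learn a region that captures the noise. If the best hypothesis differs from $h_0$ mostly inside it, the stronger bound applies. Otherwise, resetting that hypothesis to $h_0$ outside the region improves it enough to cover the estimation error.

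**3) Small-margin requests are unavoidable.** For halfspaces, we encode the answers using a random perturbation of the target that the learner never sees. A request then carries information only if its margin is small, and a Lipschitz selection rule cannot concentrate on such instances.

### 1.4. Roadmap

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms, Section 5 their guarantees, and Section 6 some open questions. The appendices contain the full proofs.

## 2. Related Works

**Fairness.** Metric-fairness is due to Dwork et al. (2012), and its approximate PAC version to Yona & Rothblum (2018). Shen et al. (2022) and Cao & Lan (2022) combine it with active learning. Anahideh et al. (2020) and Camilleri et al. (2023) do so for group fairness. All of these constrain the output. Ignoring computation, a metric-fair output costs no extra labels in the noise-free case. One learns to error $\epsilon$ and returns the nearest fair hypothesis, whose error is within $2\epsilon$ of the best fair error. Fairness of exploration has been studied for bandits (Joseph et al., 2016; Raghavan et al., 2018), where the objective is regret.

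**Active learning.** For a fixed distribution, the entropy lower bound of Kulkarni et al. (1993) and the covering upper bound of Benedek & Itai (1991) limit noise-free savings to $O(1/\epsilon)$, up to constants in the accuracy. This is the endpoint $\kappa=1/\epsilon$ of Theorem 4. Dasgupta (2005), Raginsky & Rakhlin (2011) and Hanneke & Yang (2015) identify problems on which active learning helps little. Our bounds also apply where unconstrained savings are exponential. Dasgupta (2005) and Sharma (2026) study limits caused by small unlabeled pools. A small pool bounds the burden, but a bounded burden does not bound the pool.

**Related ideas.** Evenly spread queries appear as smooth decoders (Katz & Trevisan, 2000) and low-revealment algorithms (Schramm & Steif, 2010). The former inspire Theorem 5. Our information bound uses the standard divergence decomposition, as in Raginsky & Rakhlin (2011). Learning from local packing numbers follows Bshouty et al. (2009), and running a learner on many labelings follows Hopkins et al. (2022). Our region procedure is a Prod update (Cesa-Bianchi et al., 2007; Gaillard et al., 2014) with specialists (Freund et al., 1997). Treating a difficult region separately also underlies the improper learners of Bousquet & Zhivotovskiy (2019) and Hanneke (2025).

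## 3. Preliminaries

Logarithms are natural unless a base is shown, and all sets and maps are assumed measurable. The letters $K,K'$ denote absolute constants that may change between occurrences. Let
$$\mathrm{dist}(f,g)=D_X(f\ne g),\qquad \mathrm{Ball}(g,r)=\{f:\mathrm{dist}(f,g)\le r\}.$$

The *seed* $\omega$ of an active learner consists of its internal coins and the infinite sequence of unlabeled instances. The *transcript* $\tau$ is the sequence of answers it receives. Its output is a function of $(\omega,\tau)$.

Given a reference hypothesis $h_0\in\mathcal H$, let $S_f=\{x:f(x)\ne h_0(x)\}$ and
$$\mathcal H(R,s)=\{f\in\mathcal H:D_X(S_f\setminus R)\le s\}.$$
For bounded $v:\mathcal X\to\mathbb R$, define
$$D_X(v)=\mathbb E[v(x)],\qquad\mu(v)=\mathbb E[v(x)\mathbf 1\{y\ne h_0(x)\}],\qquad\Gamma(v)=2\mu(v)-D_X(v).$$
We identify sets with their indicators. Flipping $h_0$ on $G$ gives a classifier with error $\mathrm{err}(h_0)-\Gamma(G)$, so we call $\Gamma$ the *gain*. It satisfies $|\Gamma(v)|\le D_X(|v|)$. Its empirical version on a sample $U$ is $\Gamma_U$.

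## 4. Main Algorithms

Fix an $(m,\kappa)$-learner $\mathcal A$. Algorithms 1 and 2 are the passive learners promised by Theorems 4 and 6. We make no claim about their running time.

### 4.1. Hyper-parameter setting

Put
$$\Lambda=\log\frac e{\kappa\epsilon}\ge1,\qquad M=5\kappa m\Lambda.$$
Let $\mathcal N$ be a maximal subset of $\mathcal H$ with pairwise distances greater than $2\epsilon$. It is finite by Lemma 10 below. For sufficiently large $K$, set
$$n_0=\lceil80M\rceil,\quad n_1=\lceil KM/\gamma^2\rceil,\quad n_2=\lceil KM\rceil,\quad n_3=\lceil K\kappa m\log^2(e/\epsilon)\rceil.$$
For $\eta\ge\epsilon$, let $s_k=12\eta\,2^{-k}$, let $k_{\max}$ be the largest $k$ with $s_k\ge\epsilon$, and let $T=\lceil1/\epsilon\rceil$.

### 4.2. Passive learning without noise

The learner first finds a rough hypothesis. It then guesses which of the answers given to $\mathcal A$ would contradict that hypothesis.

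**Algorithm 1**

1. Let $h_0$ minimize the empirical error over $\mathcal N$ on $n_0$ examples.
2. Draw one seed $\omega$ for $\mathcal A$.
3. For each $J\subseteq\{1,\dots,\lfloor20m\rfloor\}$ with $|J|\le200\kappa m\epsilon$, run $\mathcal A$ on $\omega$. Answer its $i$-th request $x$ by $-h_0(x)$ if $i\in J$, and by $h_0(x)$ otherwise. If the run halts within $20m$ requests, add its output to a list $\mathcal L$.
4. Return a minimizer of the empirical error over $\mathcal L$ on $n_1$ fresh examples, or $h_0$ if $\mathcal L$ is empty.

### 4.3. Passive learning with adversarial noise

The following procedure returns a score $u:\mathcal X\to(0,1]$. Low scores mark the region where labels often contradict $h_0$.

**Procedure Region$(F)$**

1. Set $a_0=1$, and $a_f=1$ for each $f\in F$.
2. For $i=1,\dots,n_2$:
   - Define $u^{(i)}(x)=a_0\big/\big(a_0+\sum_{f:\,x\in S_f}a_f\big)$.
   - Draw a fresh example $(x_i,y_i)$. Set $z_i=\frac12$ if $y_i\ne h_0(x_i)$, and $z_i=-\frac17$ otherwise.
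   - Multiply each $a_f$ by $1+z_iu^{(i)}(x_i)\mathbf 1\{x_i\in S_f\}$, and multiply $a_0$ by $1-z_i(1-u^{(i)}(x_i))$.
3. Return $u=\frac1{n_2}\sum_iu^{(i)}$.

**Algorithm 2**

1. Compute $h_0$ as in Algorithm 1, and let $\mathcal N_0=\mathcal N\cap\mathrm{Ball}(h_0,12\eta)$. If $\eta<\epsilon$ or $|\mathcal N_0|=1$, return $h_0$.
2. Set $R_0=\emptyset$. For $k=0,\dots,k_{\max}$, compute
$$F_k=\mathcal N_0\cap\mathcal H(R_k,s_k),\qquad u_k=\mathrm{Region}(F_k),\qquad R_{k+1}=\{u_k<\tfrac12\}.$$
3. Draw fresh samples $U$ and $V$ of size $n_3$.
4. For each $k$ and each $t\in\{0,\frac1T,\dots,1\}$, let $G_{k,t}$ maximize $\Gamma_U$ among the sets $S_f\cap\{u_k\le t\}$ with $f\in F_k$.
5. Return $h_0$ flipped on the set $G_{k,t}$ that maximizes $\Gamma_V$.

### 4.4. Metric-fair selection for halfspaces

The algorithm of Balcan & Long (2013) starts with a passive sample. In phase $k$ it computes a unit vector $w_k$ consistent with its data, and labels $m_k$ random instances from the band $|w_k\cdot x|\le b_k$.

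We instead request the label of each arriving $x$ with probability
$$\pi_k(x)=\exp\big(-L\max\{0,\,|w_k\cdot x|-b_k\}\big).\tag{1}$$
The phase ends when $m_k$ instances have fallen in the band. Labels from outside the band are discarded.

## 5. Performance Guarantees

The following theorem implies Theorems 4 and 6.

**Theorem 8** (Main result). *Let $\mathcal H$ and $D_X$ be arbitrary.*

*(a) If $\mathcal A$ is an $(m,\kappa)$-learner for noise rate $0$, then on noise-free data Algorithm 1 has error at most $(1+\gamma)\epsilon$ with probability at least $3/4$. It uses $O(M/\gamma^2)$ examples.*

*(b) If $\mathcal A$ is an $(m,\kappa)$-learner for noise rate $300\eta$, then on $\eta$-admissible data Algorithm 2 has error at most $\mathrm{opt}+14\epsilon$ with probability at least $0.9$. For $\eta\ge\epsilon$ the bound is $\mathrm{opt}+4\epsilon$. It uses $O(\kappa m\log^2\frac e\epsilon)$ examples.*

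**Corollary 9.** *Suppose a learner satisfies conditions 1 and 2 of Definition 3 for $\eta=0$. Suppose passive learning to error $2\epsilon$ with probability $3/4$ needs $Sm$ examples, where $S\ge K\log\frac e\epsilon$. Then for some target and some group $G$,*
$$B_D(G)>\frac{S}{K\log(e/\epsilon)}\cdot m\cdot\max\{D_X(G),\epsilon\}.$$

Otherwise Theorem 4 with $\gamma=1$ would give a passive learner that uses fewer than $Sm$ examples.

### 5.1. Proof sketch of Theorem 8

The existence of $\mathcal A$ forces the local entropy of $\mathcal H$ to grow at most linearly with the radius.

**Lemma 10.** *If $g\in\mathcal H$ and $F\subseteq\mathcal H\cap\mathrm{Ball}(g,r)$ has pairwise distances greater than $2\epsilon$, then $\log|F|\le Mr$.*

A sample of size $n$ fails to reject a poor hypothesis at distance $r$ with probability $e^{-\Omega(nr)}$. Thus $O(M)$ examples handle all radii at once and give $\mathrm{err}(h_0)=O(\mathrm{opt}+\epsilon)$. The list in Algorithm 1 has size $e^{O(M\epsilon)}$, which yields part (a).

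For part (b), planting noise in a region $R$ gives a bound that decreases with the radius.

**Lemma 11.** *Suppose $\mathcal A$ is an $(m,\kappa)$-learner for a noise rate of at least $D_X(R)$. Let $s\ge\epsilon$, $r\ge16s$ and $g\in\mathcal H$. If $F\subseteq\mathcal H(R,s)\cap\mathrm{Ball}(g,2r)$ has pairwise distances at least $r$, then $\log|F|\le960\kappa ms^2/r$.*

By chaining, Step 4 of Algorithm 2 then loses at most $s_k/24$ in phase $k$. Consider the last phase in which the best member of $\mathcal N$ lies in $F_k$. If it is the final phase, the loss is below $\epsilon$. If not, trimming that hypothesis gains at least $s_k/24-\epsilon$.

## 6. Conclusion and Future Works

Fairness of the output and fairness of the selection have very different prices. On every binary classification problem in our model, the savings of active learning are bounded by its selection disparity, up to logarithmic factors.

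It remains open whether the factor $\log^2\frac e\epsilon$ in Theorem 6 can be reduced to $\Lambda$, and whether its constants in accuracy and noise rate can approach one. It would also be useful to know which richer queries, such as comparisons between two people, permit large savings with an even burden.

## A. Packing Bounds from Bounded Disparity

**Lemma 12.** *Let $\theta$ be a random parameter that determines a label law $P_\theta(y|x)$, and let $B_\theta$ be the resulting burden, with $B_\theta(\mathcal X)\le m$. Let $Q(y|x)$ be a label law such that $\log(P_\theta/Q)$ is bounded or nonnegative on the support of $P_\theta$. Then*
$$I(\theta;\omega,\tau)\le\mathbb E_\theta\int\mathrm{KL}\big(P_\theta(\cdot|x)\,\|\,Q(\cdot|x)\big)\,dB_\theta(x).$$

*Proof.* The seed is independent of $\theta$. Fix it, and let $(x_i,y_i)$ be the $i$-th request and its answer. The complete transcripts form a prefix-free set, so $\prod_iQ(y_i|x_i)$ is a subprobability on them. Given $\theta$, a transcript has probability $\prod_iP_\theta(y_i|x_i)$. Replacing the marginal law of $\tau$ by a subprobability can only increase the expected log-likelihood ratio. Hence
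$$I(\theta;\omega,\tau)\le\mathbb E\sum_i\log\frac{P_\theta(y_i|x_i)}{Q(y_i|x_i)}.$$
Whether an $i$-th request occurs, and on which instance, is decided before $y_i$ is revealed. Each summand may therefore be replaced by its conditional mean, the divergence at $x_i$. Definition 1 finishes the proof. □

We also use Fano's inequality. If $\theta$ is uniform on a finite set $F$ with $|F|\ge2$, and can be recovered with probability $0.9$, then
$$I(\theta;\omega,\tau)\ge0.9\log|F|-0.326\ge0.4\log|F|.\tag{2}$$
In the next two proofs it suffices to treat finite $F$ with $|F|\ge2$.

**Proof of Lemma 10.** The separation forces $r>\epsilon$. Let the target $h$ be uniform on $F$, with noise-free labels. An output within $\epsilon$ of $h$ identifies it.

Let $Q$ flip $g(x)$ with probability $p=\kappa\epsilon/e\le1/e$. The divergence is $\Lambda$ where $h\ne g$, and at most $2p\le\kappa\epsilon$ elsewhere. By (2), Lemma 12 and Definition 3,
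$$0.4\log|F|\le\kappa mr\Lambda+\kappa m\epsilon\le2\kappa mr\Lambda.\qquad\square$$

**Proof of Lemma 11.** Let $\beta=8s/r\le\frac12$. For a hypothesis $h$, define $P_h$ as follows. Outside $R$, the label is $h_0(x)$. Inside $R$, it equals $h(x)$ with probability $(1+\beta)/2$. This distribution is admissible, since $\mathrm{err}(h_0)\le D_X(R)$.

Under $P_h$, the error of any classifier $f$ exceeds the Bayes error by
$$\beta D_X(R\cap\{f\ne h\})+D_X(S_f\setminus R).$$
For $f=h\in F$ this is at most $s$. A successful output thus has excess at most $s+\epsilon\le2s$, and differs from $h$ inside $R$ on mass at most $2s/\beta=r/4$. Distinct members of $F$ differ inside $R$ on mass at least $r-2s>r/2$. So a successful output identifies $h$.

Take $Q=P_g$. The divergence vanishes outside $R\cap\{h\ne g\}$, a set of mass at most $2r$. On that set it equals $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. Therefore
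$$0.4\log|F|\le3\beta^2\cdot2\kappa mr=384\kappa ms^2/r.\qquad\square$$

## B. The Noise-Free Guarantee

Let $f^*$ minimize the error over $\mathcal N$. Maximality of $\mathcal N$ gives $\mathrm{err}(f^*)\le\mathrm{opt}+2\epsilon$. The next lemma holds at any noise rate.

**Lemma 13.** *With probability at least $0.99$, $\mathrm{dist}(h_0,f^*)\le4\,\mathrm{err}(f^*)$, and hence $\mathrm{err}(h_0)\le5(\mathrm{opt}+2\epsilon)$.*

*Proof.* Fix $f$ with $r=\mathrm{dist}(f,f^*)>4\,\mathrm{err}(f^*)$. Let $Z=\mathbf 1\{f^*(x)\ne y\}-\mathbf 1\{f(x)\ne y\}$. Then $\Pr(Z\ne0)=r$ and $\Pr(Z=1)\le r/4$, so
$$\mathbb E[3^{Z/2}]\le1-r+\tfrac{\sqrt3}2r\le e^{-r/8}.$$
By Markov's inequality, $f$ has empirical error at most that of $f^*$ with probability at most $e^{-n_0r/8}$.

Order $\mathcal N$ by distance from $f^*$, with $f^*$ first. By Lemma 10, the $j$-th element has distance at least $(\log j)/M$. The total failure probability is at most $\sum_{j\ge2}j^{-10}<0.01$. □

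**Proof of Theorem 8(a).** Condition on the event of Lemma 13, so that $\mathrm{err}(h_0)\le10\epsilon$. Consider the run of $\mathcal A$ on $\omega$ with the true labels. In expectation it makes at most $m$ requests, of which at most $10\kappa m\epsilon$ contradict $h_0$.

With probability at least $1-0.05-0.05-0.1$, neither count exceeds $20$ times its bound and the output has error at most $\epsilon$. In that case Step 3 reproduces this run, so $\mathcal L$ contains a hypothesis with error at most $\epsilon$.

Let $p=\kappa\epsilon/e$. Summing $p^{|J|}$ over all subsets $J$ shows that $|\mathcal L|\le p^{-200\kappa m\epsilon}(1+p)^{20m}$. Hence $\log|\mathcal L|\le42M\epsilon$.

If $|\mathcal L|=1$, we are done. Otherwise apply the multiplicative Chernoff bounds. The good hypothesis has empirical error below $(1+\gamma/3)\epsilon$, and each hypothesis with error above $(1+\gamma)\epsilon$ has empirical error above that threshold. Each assertion fails with probability at most $e^{-\gamma^2\epsilon n_1/27}\le|\mathcal L|^{-8}$. Their union has probability below $0.01$. The overall failure probability is at most $0.22$. □

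## C. The Guarantee under Adversarial Noise

In this appendix $\mathcal A$ is an $(m,\kappa)$-learner for noise rate $300\eta$, and $h_0\in\mathcal N$ is fixed.

**Lemma 14.** *Let $D_X(R)\le300\eta$, $s\ge\epsilon$ and $F=\mathcal N\cap\mathcal H(R,s)$. Then $\log|F|\le40Ms$. For any fixed $W\subseteq\mathcal X$, with probability at least $0.99$,*
$$\max_{f\in F}|\Gamma_U(S_f\cap W)-\Gamma(S_f\cap W)|\le s/48.$$

*Proof.* Let $r_j=2^{j+4}s$, and let $j_*\ge0$ be the least index with $r_{j_*}\ge1$. Then $j_*=O(\log\frac e\epsilon)$.

Set $C_{j_*}=\{h_0\}$. Given $C_{j+1}$, choose for each $g\in C_{j+1}$ a maximal subset of $F\cap\mathrm{Ball}(g,r_{j+1})$ that contains $g$ and has pairwise distances at least $r_j$. Let $C_j$ be the union of these subsets. By induction $C_j$ is an $r_j$-cover of $F$. Lemma 11 gives
$$\log|C_j|\le\sum_{i\ge j}960\kappa ms^2/r_i\le1920\kappa ms^2/r_j.$$
In particular $\log|C_0|\le24Ms$. By Lemma 10, each ball of radius $r_0$ around a member of $C_0$ contains at most $e^{16Ms}$ members of $F$. This proves the first claim.

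Give each member of $F$ a parent in $C_0$ within distance $r_0$. Give each member of $C_j$ a parent in $C_{j+1}$ within distance $r_{j+1}$. Since $S_{h_0}=\emptyset$, the deviation of $f$ telescopes along its chain of parents.

The increment between a hypothesis and its parent is the deviation of an empirical mean. Its summand is bounded by $1$ and has second moment at most their distance. For $A\ge2$ such increments with second moments at most $v$, Bernstein's maximal inequality bounds the expected largest absolute value by $K'(\sqrt{v\log A/n_3}+\log A/n_3)$. A level with one member consists of $h_0$ and contributes nothing.

Summing over levels bounds the expected maximum by
$$K's\Big(j_*\sqrt{\kappa m/n_3}+\sqrt{M/n_3}+M/n_3\Big)\le s/4800,$$
by the choice of $n_3$. Apply Markov's inequality. □

**Lemma 15.** *Let $u=\mathrm{Region}(F)$, $f\in F$, $\ell>0$ and $\lambda=(\ell+\log(|F|+1))/n_2$. Each of the following holds with probability at least $1-e^{-\ell}$:*
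$$\Gamma(u\mathbf 1_{S_f})\le-\tfrac13D_X(u\mathbf 1_{S_f})+4\lambda,\tag{3}$$
$$D_X(1-u)\le9\,\mathrm{err}(h_0)+8\lambda.\tag{4}$$

*Proof.* The weights stay positive. Their sum is unchanged by each update, because
$$u^{(i)}(x)\sum_{g:\,x\in S_g}a_g=(1-u^{(i)}(x))\,a_0.$$
So any one final weight, written as $\prod_i(1+\xi_i)$, is at most $|F|+1$.

Let $\mathbb E_i$ denote expectation given the first $i-1$ examples. The nonnegative variable
$$\prod_i\frac{(1+\xi_i)^{-1}}{\mathbb E_i[(1+\xi_i)^{-1}]}$$
has mean one, so it is at most $e^\ell$ with probability at least $1-e^{-\ell}$. Taking logarithms and using $-\log a\ge1-a$ gives
$$\frac1{n_2}\sum_i\mathbb E_i\Big[\frac{\xi_i}{1+\xi_i}\Big]\le\lambda.\tag{5}$$

For the weight $a_f$, put $v=u^{(i)}\mathbf 1_{S_f}$. The ratio in (5) is at least $v(x_i)/3$ if $y_i\ne h_0(x_i)$, and at least $-v(x_i)/6$ otherwise. Its conditional mean is at least
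$$\tfrac12\mu(v)-\tfrac16D_X(v)=\tfrac14\big(\Gamma(v)+\tfrac13D_X(v)\big).$$
Averaging over $i$ proves (3).

For $a_0$, put $v=1-u^{(i)}$. The two lower bounds are now $-v(x_i)$ and $v(x_i)/8$. The conditional mean is at least $(D_X(v)-9\mu(v))/8$. Since $\mu(v)\le\mathrm{err}(h_0)$, this proves (4). □

**Proof of Theorem 8(b).** The sample size is at most $n_0+(k_{\max}+1)n_2+2n_3=O(\kappa m\log^2\frac e\epsilon)$.

Condition on the event of Lemma 13. If $\eta<\epsilon$, then $\mathrm{err}(h_0)\le\mathrm{opt}+14\epsilon$. Otherwise $\mathrm{err}(f^*)\le3\eta$, so $f^*\in\mathcal N_0$ and $\mathrm{err}(h_0)\le15\eta$. If $|\mathcal N_0|=1$, the output is $f^*$. Assume from now on that $\eta\ge\epsilon$ and $|\mathcal N_0|\ge2$, and write $S^*=S_{f^*}$.

*Step 1: the radius of $\mathcal N_0$.* Let $f\in\mathcal N_0$ be farthest from $h_0$, at distance $\rho\in(2\epsilon,12\eta]$. We claim that
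$$\rho\le400M\epsilon^2,\qquad\text{and hence}\qquad M\epsilon\ge1/200.\tag{6}$$
If $\rho\ge16\epsilon$, apply Lemma 11 to $\{h_0,f\}$ with $R=S_f$, $s=\epsilon$ and $r=\rho$. It gives $\log2\le192M\epsilon^2/\rho$. If $\rho<16\epsilon$, Lemma 10 gives $\log2\le M\rho\le256M\epsilon^2/\rho$. Either inequality implies (6).

*Step 2: the regions stay small.* Call phase $k$ *good* if, with $\lambda=s_k/96$, inequality (4) holds, and (3) holds for $f^*$ whenever $f^*\in F_k$. After a good phase,
$$D_X(R_{k+1})\le2D_X(1-u_k)\le2(135\eta+\eta)<300\eta.$$
Suppose all phases before $k$ are good. Lemma 14 and (6) give
$$\log(|F_k|+1)\le40Ms_k+1\le240Ms_k\le n_2s_k/192.$$
By Lemma 15 with $\ell=n_2s_k/192$, phase $k$ fails with conditional probability at most $2e^{-n_2s_k/192}$. We have $s_k\ge2^{k_{\max}-k}\epsilon$ and $n_2\epsilon\ge K/200$, so these probabilities sum to at most $0.01$. Fix an outcome in which all phases are good.

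*Step 3: some trimmed set has extra gain.* Since $F_0=\mathcal N_0$, there is a largest $k\le k_{\max}$ with $f^*\in F_k$. We claim that for some grid value $t$,
$$\Gamma(S^*\cap\{u_k\le t\})\ge\Gamma(S^*)+s_k/24-\epsilon.\tag{7}$$
If $k=k_{\max}$, take $t=1$ and use $s_k<2\epsilon$.

Otherwise $f^*\notin F_{k+1}$, so $D_X(S^*\setminus R_{k+1})>s_k/2$. As $u_k\ge\frac12$ outside $R_{k+1}$, we get $D_X(u_k\mathbf 1_{S^*})>s_k/4$. Then (3) gives $\Gamma(u_k\mathbf 1_{S^*})\le-s_k/24$.

The average of $\mathbf 1\{u_k>t\}$ over $t\in\{0,\frac1T,\dots,\frac{T-1}T\}$ is $\lceil Tu_k\rceil/T$, which is within $\epsilon$ of $u_k$. So some $t$ has $\Gamma(S^*\cap\{u_k>t\})\le-s_k/24+\epsilon$. This is (7).

*Step 4: selection.* The pair $(k,t)$, the class $F_k$ and the set $W=\{u_k\le t\}$ do not depend on $U$. By Lemma 14 and (7), with probability at least $0.99$,
$$\Gamma(G_{k,t})\ge\Gamma(S^*)-\epsilon.$$
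There are $O(\frac1\epsilon\log\frac e\epsilon)$ candidate sets, each of mass at most $\rho$. By Bernstein's inequality, $O(\frac\rho{\epsilon^2}\log\frac e\epsilon)$ examples estimate all their gains within $\epsilon/2$ with probability $0.99$. By (6), $V$ is large enough for this.

The output therefore has error at most $\mathrm{err}(f^*)+2\epsilon\le\mathrm{opt}+4\epsilon$. The total failure probability is at most $0.04$. □

## D. Proof of Theorem 5

Let $\ell=\lceil\log_2\frac2{\kappa\epsilon}\rceil\ge\Lambda$ and $b=2^\ell<\frac4{\kappa\epsilon}$. Take any integer $k\ge40$ and a large integer $N$, and set $m=4bk$. The domain has three parts, with mass spread uniformly within each:

- a *core* of $k\ell$ points, with total mass $20\epsilon$;
- a *code region* of mass $1/(2\kappa)$, made of pairs of blocks indexed by $(i,j)\in[k]\times[N]$, each block being a copy of $\mathbb F_2^\ell$;
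- one remaining point, always labeled $-1$.

A hypothesis labels the core by arbitrary strings $\sigma_1,\dots,\sigma_k\in\mathbb F_2^\ell$. In each block it labels exactly one point $+1$. The two positive positions in pair $(i,j)$ must sum to $\sigma_i$, and are otherwise arbitrary.

*Active learning.* For each $i$, choose $j$ uniformly. Request the labels of all $2b$ points of pair $(i,j)$, drawing instances until they appear. This recovers the core labels. Predict $-1$ elsewhere, which costs error $1/(2\kappa b)\le\epsilon/4$.

Also request $2bk$ labels drawn from $D_X$ conditioned on the complement of the code region. The total number of requests is $m$. The density $q_D$ equals $\kappa m$ on the code region and $2bk/(1-\frac1{2\kappa})\le m$ elsewhere. For $\kappa=1$ it is constant.

*Passive learning.* Suppose $n\le\kappa m\Lambda/32000$. Since $\kappa m<16k/\epsilon$, we have $n\le k\ell/(2000\epsilon)$. Choose the target uniformly from $\mathcal H$.

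For large $N$, no pair of blocks is sampled twice, with probability at least $0.99$. The expected number of core samples is at most $k\ell/100$. So with probability at least $0.98$, at least half of the core is unseen.

Condition on instances for which both events hold. Given the core labels, each positive position is marginally uniform, and different pairs are independent. The observed code labels are therefore independent of the core labels, and the unseen core labels remain independent and uniform.

By Hoeffding's inequality, the learner errs on at least $k\ell/8$ of them with probability at least $1-e^{-k\ell/16}>0.9$. Its error is then at least $2.5\epsilon$. Hence it fails with probability above $1/2$ on some target. □

## E. Proof of Theorem 7

### E.1. Upper bounds

We use the following result of Balcan & Long (2013). For isotropic log-concave $D_X$, $d\ge4$ and noise-free labels, the unmodified algorithm of Section 4.4 attains error $\epsilon$ with probability $0.9$. It uses $\log_2\frac1\epsilon+O(1)$ phases and widths $b_k=\Theta(2^{-k})$. The initial sample and each $m_k$ have size $O(d+\log\log\frac1\epsilon)$, which is $O(d)$ here. Consistent halfspaces are found by linear programming.

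One-dimensional marginals of $D_X$ have density at most $1$, and each band has mass $\Omega(b_k)$ (Lovász & Vempala, 2007). Given the past, phase $k$ thus draws $\nu_k=O(d/b_k)$ instances in expectation. The total is $O(d/\epsilon)\le e^d$.

Whether a draw occurs is independent of its value. So a learner that draws $\nu$ instances in expectation has
$$B_D\le\nu D_X.\tag{8}$$
The unmodified algorithm therefore has $B_D\le O(d/\epsilon)D_X$ and uses $O(d\log\frac1\epsilon)$ labels. This proves the upper bound in (a).

Rule (1) leaves the law of the retained data unchanged. Phase $k$ contributes $\mathbb E[\nu_k\pi_k(x)]$ to $q_D(x)$, and the initial sample contributes a constant. Each $\pi_k$ satisfies the inequality of Definition 2, which is preserved by nonnegative mixtures. Finally, $D_X(\pi_k)\le2b_k+2/L$, so the expected number of labels is
$$\sum_kO\Big(d+\frac d{Lb_k}\Big)=O\Big(d\log\frac1\epsilon+\frac d{L\epsilon}\Big).$$

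### E.2. Lower bounds

Let $m$ bound the expected number of labels. Under the Gaussian, the distance between two halfspaces is their angle divided by $\pi$. So there are $(1/(K'\epsilon))^{d-1}$ halfspaces with pairwise distances above $2\epsilon$. Lemma 12 with uniform $Q$, together with (2), gives $m=\Omega(d\log\frac1\epsilon)$.

For the other term, let $\sigma=K_0\epsilon\le1$, where $K_0$ is a large constant. Let the target be $w=g+\sigma\xi$, for independent $g,\xi\sim N(0,I_d)$. Write $B_w$ for its burden, and set
$$\varphi_w(x)=\exp\Big(-\frac{|w\cdot x|}{2\sigma\|x\|_2}\Big).$$

**Lemma 16.** *Every learner that attains error $\epsilon$ with probability $0.9$ satisfies $\mathbb E_w\int\varphi_w\,dB_w\ge d/2$.*

*Proof.* Let $\hat w$ be a unit vector whose halfspace is within $\epsilon$ of the output, if there is one, and an arbitrary unit vector otherwise. Let $E$ be the event that $w$ makes an angle at most $2\pi\epsilon$ with $\hat w$ and $\|w\|_2\le6\sqrt d$. Then $\Pr(E)\ge0.9-\frac1{18}\ge0.8$.

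On $E$, the component of $w$ orthogonal to $\hat w$ has norm at most $12\pi\epsilon\sqrt d$. Suppose $w$ were resampled given $g$, independently of the run. That component would be a $(d-1)$-dimensional Gaussian with covariance $\sigma^2I$. Multiplying its maximum density by the volume of the ball bounds the probability of $E$ by $(K'/K_0)^{d-1}\le e^{-2d}$. Data processing gives
$$I(w;\omega,\tau\mid g)\ge0.8\cdot2d-\log2\ge d.$$

Now apply Lemma 12 conditionally on $g$, with
$$Q_g(y|x)=\big(1+e^{-y\,g\cdot x/(\sigma\|x\|_2)}\big)^{-1}.$$
For $y=\mathrm{sign}(w\cdot x)$, the divergence at $x$ is $-\log Q_g(y|x)\le e^{-y\,g\cdot x/(\sigma\|x\|_2)}$. Given $w$, the vector $g$ has law $N\big(\frac w{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}I\big)$. The mean of this bound over $g$ is
$$\exp\Big(-\frac{|w\cdot x|}{(1+\sigma^2)\sigma\|x\|_2}+\frac1{2(1+\sigma^2)}\Big)\le2\varphi_w(x).$$
Since $B_w$ depends only on $w$, we may take this mean inside the integral, which proves the lemma. □

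**Lemma 17.** *Let $B$ be a finite measure with density $q$ with respect to $N(0,I_d)$, where $\log q$ is $L$-Lipschitz and $L\ge1$. Then*
$$\int\varphi_w\,dB\le\frac{K'\sigma}{\|w\|_2}\int(1+L\|x\|_2)\,dB.$$

*Proof.* Write $x=tw/\|w\|_2+z$ with $z\perp w$. Let $p$ be the conditional density of $t$ given $z$ under $B$. Move $t$ by at most $1/L$ in the direction of the origin, to a point $t'$. Then $t'^2\le t^2+1$, and $q$ changes by a factor of at most $e$. Thus $p(t')\ge e^{-3/2}p(t)$ on an interval of length $1/L$, which forces $p\le e^{3/2}L$.

Since $\|x\|_2\le2\max\{|t|,\|z\|_2\}$,
$$\varphi_w(x)\le e^{-\|w\|_2/(4\sigma)}+e^{-\|w\|_2|t|/(4\sigma\|z\|_2)}.$$
The first term is at most $4\sigma/\|w\|_2$. The second integrates against $p$ to at most $8e^{3/2}L\sigma\|z\|_2/\|w\|_2$. Integrate over $z$. □

We now finish the proof, using $\mathbb E[1/\|w\|_2]=O(d^{-1/2})$.

For (a), apply condition 3 of Definition 3 to the superlevel sets of $\varphi_w$ and integrate. This gives
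$$\int\varphi_w\,dB_w\le\kappa m\big(\epsilon+D_X(\varphi_w)\big).$$
Lemma 17 with $q\equiv1$ and $L=1$ shows that $\mathbb E_wD_X(\varphi_w)=O(\epsilon)$. By Lemma 16, $m=\Omega(d/(\kappa\epsilon))$.

For (b), inequality (8) gives $B_w\le e^dD_X$. The Gaussian tail bound gives $\mathbb E\big[\|x\|_2\mathbf 1\{\|x\|_2>K'\sqrt d\}\big]\le e^{-d}$. Hence
$$\int\|x\|_2\,dB_w\le K'm\sqrt d+1.$$
Lemmas 16 and 17 now give $d=O(\sigma Lm)$, that is, $m=\Omega(d/(L\epsilon))$. □
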